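# Achievable Guarantees for Sequential Sampling with Unknown Reward Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A decision maker pays for independent samples from several options and keeps the best one. Its cost is the total payment plus the shortfall of that sample from a known upper bound. When the distributions are known, an index policy attains the optimal cost $J^*$. We assume only that the mean sampling costs are known and positive and that a best option lies among $K$ given candidates, and we ask which guarantees $J^\pi\le f(J^*)$ can be met at all levels of the sampling costs. An explicit test is necessary for every $f$. If $f$ passes it, a policy with a time-varying index incurs at most twice the permitted regret, and it meets the guarantee exactly when $f(b)/b$ is quasiconvex. We also find the exact worst-case tradeoff between near-optimality in a nominal model and protection against all other admissible models.**

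***Index Terms*—Index policy, robustness, sequential sampling.**

## I. Introduction

Suppose that at each stage one may stop, or pay a random cost $C_i$ to observe a reward $Y_i\le M$ from an option $i\in I$. Starting from a value $Y(0)=y$, a policy $\pi$ that takes $N$ samples has cost

$$J^\pi=\mathrm E\Big[M-\max\{Y(0),\dots,Y(N)\}+\sum_{n=1}^N C(n)\Big].$$

Chow and Robbins [3] solved this problem for one option by a threshold rule. Weitzman [10] used the thresholds $z_i^*$ as indexes for finitely many options. Castañon, Streltsov, and Vakili [1] allow unlimited sampling from a compact set of options. Their main theorem says that it is optimal to sample only an option with the largest index $z^*$ until the best value reaches $z^*$, at cost $J^*=M-\max\{y,z^*\}$. They point out that the required knowledge of the distributions is seldom available.

Several papers dispense with that knowledge for a single stream of samples. Chawla *et al.* [2] obtain the cost ratio $e/(e-1)$, even against hindsight, from a variant of ski rental. Guo, Wu, and Yiu [5], whose work is closest to ours, study the worst cost ratio for success-or-failure trials with an unknown success probability and a known cost of giving up. Schlag and Zapechelnyuk [9] study discounted search with a reward ratio required after every history, and find that two-point distributions are the worst case.

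Each of these results concerns one ratio. Here we allow several options, arbitrary distributions bounded above by $M$, and a whole guarantee curve $J^\pi\le f(J^*)$. We assume that the mean costs are known and positive and that a best option belongs to a given list of $K$ candidates.

* Theorem 1 characterizes the achievable curves for which $f(b)/b$ is quasiconvex, and determines all others up to a factor of two in the regret $f(b)-b$. For positive mean costs, the theorem of [1] is the case in which $K=1$ and $f$ is finite at one point.
* Theorem 2 determines the pairs $(\eta,\rho)$ such that every nominal model has a policy within a factor $\eta$ of optimal if the model is right, and within $\rho$ if its reward distributions are wrong.

Our policies work for all mean costs. The impossibility proofs use small costs, so better guarantees may exist at a particular fixed cost.

The two-factor criterion of Theorem 2 is the consistency–robustness criterion of algorithms with predictions [7], [8]. Prescribing a whole curve follows the performance profiles that Elenter *et al.* [4] introduced for one-way trading.

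Section II states the problem. Section III gives a continuous-time formulation and the two basic bounds. Section IV defines the indexes and proves the theorems.

## II. Mathematical Formulation

Call $\xi_i=M-Y_i$ the *gap* of a sample. Let $D=M-y>0$, and let $X_n$ be the minimum of $D$ and the first $n$ gaps. A *model* specifies the law of $(\xi_i,C_i)$ for each $i$ in an arbitrary set $I$. Different samples are independent. Policies may randomize and use all past observations. We set $J^\pi=\infty$ if $N=\infty$ with positive probability.

### A. Assumptions

1) The bound $M$ is known, so $\xi_i\ge0$.
2) $C_i\ge0$, and the means $c_i=\mathrm E C_i\in(0,\infty)$ are known.
3) Let $g_i=M-z_i^*$ be the unique solution of $\mathrm E(g_i-\xi_i)^+=c_i$. The infimum of $g_i$ over $I$ is attained in a known set $S\subseteq I$ with $K<\infty$ elements.

Such models are called *admissible*. When $I$ is finite, 3) holds with $S=I$. Put $J^*=\min\{D,\min_i g_i\}$.

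The next lemma records the known-model result of [1]. Its proof is the standard accounting argument; compare [6].

*Lemma 1:* Let $\Delta_n=(J^*-X_n)^+-(J^*-X_{n-1})^+$, and let $i_n$ be the $n$th option sampled. If $J^\pi<\infty$, then

$$J^\pi-J^*=\mathrm E(X_N-J^*)^++\mathrm E\sum_{n\le N}\big(c_{i_n}-\mathrm E[\Delta_n\mid \text{past},i_n]\big).\tag{1}$$

All terms are nonnegative, and $J^*$ is the optimal cost when the model is known.

*Proof:* We have $X_N-J^*=(X_N-J^*)^+-\sum_{n\le N}\Delta_n$, which gives (1). The conditional mean of $\Delta_n$ under option $i$ is at most $\mathrm E(J^*-\xi_i)^+\le c_i$. All terms vanish if one samples an option with least $g_i$ until $X_n\le J^*$. □

### B. Guarantees

A function $f:(0,D]\to(0,\infty]$ is *achievable* if, for every choice of mean costs, there is one policy that satisfies $J^\pi\le f(J^*)$ in all admissible models with those mean costs.

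Setting $f(b)=\infty$ drops the requirement at $J^*=b$, so $f$ can also express prior knowledge of $J^*$.

We call $f$ *regular* if $\varphi(b)=f(b)/b$ is quasiconvex:

$$\varphi(b_2)\le\max\{\varphi(b_1),\varphi(b_3)\}\quad\text{whenever } b_1<b_2<b_3.$$

Every positive concave $f$ is regular. So is any guarantee whose ratio is smallest at an estimate of $J^*$ and does not improve away from it.

## III. Continuous-Time Formulation

A *clocked policy* runs an artificial clock $s\ge0$. It chooses predictable shares $w_i(s)$, $i\in S$, that sum to one and are bounded away from zero. It samples option $i$ at the points of a process with intensity $w_i(s)/c_i$, and halts at a stopping time $\tau$. The clock is only a randomization device.

Let $X(s)$ be the current gap. Expected sampling cost accrues at rate $\sum_i w_i(s)=1$, so

$$J^\pi=\mathrm E[\tau+X(\tau)].$$

For the analysis, we let the sampling continue after $\tau$.

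*Lemma 2:* Suppose that $g_i=b<D$ for some $i\in S$. Let $\sigma$ be the first time at which any option gives a gap at most $b$, and let $\xi$ be that gap. Let $m$ be predictable with $0\le m(s)\le w_i(s)$, and let $\Psi$ solve

$$\Psi'(s)=m(s)\Psi(s)/b-1,\qquad \Psi(0)=F<\infty.$$

Assume that, for a constant $\delta\ge0$:

(i) $\Psi\ge0$ on $[0,\min\{\sigma,\tau\}]$;

(ii) $X(\tau)\le\Psi(\tau)$ if $\tau<\sigma$;

(iii) $\tau-\sigma+X(\tau)\le\Psi(\sigma)\xi/b+\delta$ if $\sigma\le\tau$.

Then $J^\pi\le F+\delta$.

*Proof:* Since $\mathrm P(\xi_i\le b)\ge c_i/b$, the time $\sigma$ is almost surely finite. Put $\theta_n=\min\{\sigma,\tau,n\}$ and

$$Q_n=\theta_n+\Psi(\theta_n)-\mathbf 1\{\sigma\le\theta_n\}\Psi(\sigma)(1-\xi/b).$$

By (i), $Q_n\ge0$. Its first two terms add up to $F+\int_0^{\theta_n}m\Psi/b\,ds$, which is bounded for fixed $n$.

The subtracted term is the sum of $\Psi(s)(b-\text{gap})^+/b$ over all samples taken at times $s\le\theta_n$. By the compensation formula for point processes, its mean is

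$$\mathrm E\int_0^{\theta_n}\frac{\Psi(s)}b\sum_{j\in S}\frac{w_j(s)}{c_j}\mathrm E(b-\xi_j)^+\,ds\ \ge\ \mathrm E\int_0^{\theta_n}\frac{w_i(s)\Psi(s)}b\,ds.$$

Hence $\mathrm EQ_n\le F$. By (ii) and (iii), $\lim_n Q_n\ge\tau+X(\tau)-\delta$. Fatou's lemma completes the proof. □

For lower bounds, fix $x\in(0,D]$ and give every option the deterministic cost $c$. We use two kinds of model, of the success-or-failure type considered in [5] and [9].

* In $P_0$, every gap equals $x-c$. Here $J^*=x$.
* In $P_i(g)$, where $i\in S$ and $0<g<x$, option $i$ instead gives gap $0$ with probability $c/g$ and gap $x-c$ otherwise. Here $J^*=g$ for small $c$.

Both are admissible. For $t\in[0,\infty]$ and $G>0$, define

$$H(x,t,G)=G+(x-G)e^{-t/G}.$$

*Lemma 3:* Fix positive weights $w_i$, $i\in S$, with sum one. For each small $c$, let $\pi_c$ have cost at most $v\le\infty$ in $P_0$. Then there is $t\in[0,\infty]$ with $x+t\le v$ such that, for every $G>0$ with $\max_i w_iG<x$,

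$$\limsup_{c\to0}\sum_{i\in S}w_iJ^{\pi_c}\big(P_i(w_iG)\big)\ge H(x,t,G).$$

*Proof:* Run $\pi_c$ in $P_0$. Let $N$ be the number of samples, and let $n_i(j)$ count those from option $i$ among the first $j$. A run in $P_i(w_iG)$ can be coupled to agree with this run until a zero gap appears. With $q_i=1-c/(w_iG)$, its cost is therefore at least

$$\mathrm E\Big[c\sum_{0\le j<N}q_i^{n_i(j)}+(x-c)q_i^{n_i(N)}\mathbf 1\{N<\infty\}\Big].$$

Write $q=\min_iq_i^{w_i}=e^{-c/G_c}$, so that $G_c\to G$. The weighted arithmetic–geometric mean inequality gives

$$\sum_iw_iq_i^{n_i(j)}\ge\prod_iq_i^{w_in_i(j)}\ge q^j.$$

Since $c/(1-q)\ge G_c$, the weighted cost is at least $\mathrm EH(x-c,cN,G_c)$.

Choose a sequence $c\to0$ along which $cN$ converges in law to some $T$ on the compact space $[0,\infty]$. This choice does not depend on $G$. The last bound converges to $\mathrm EH(x,T,G)$. Also $x-c+c\,\mathrm EN\le v$, so $x+\mathrm ET\le v$.

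Define $t$ by $e^{-t/x}=\mathrm Ee^{-T/x}$. Jensen's inequality gives $t\le\mathrm ET$. The function $u\mapsto(x-G)u^{x/G}$ is convex on $[0,1]$, both for $G\le x$ and for $G>x$. Applying Jensen's inequality to it at $u=e^{-T/x}$ gives $\mathrm EH(x,T,G)\ge H(x,t,G)$. □

## IV. Optimality of Index Policies

### A. Running Indexes

We say that $f$ *passes the test* if, for every $x\in(0,D]$, there is $t_x\in[0,\infty]$ such that

$$x+t_x\le f(x),\qquad H(x,t_x,Kb)\le f(b)\quad\text{for all }0<b<x.\tag{2}$$

If $f(b)\ge Kb$ for all $b$, one may take $t_x=f(x)-x$. The test then reads

$$(x-Kb)^+\exp\Big(-\frac{f(x)-x}{Kb}\Big)\le f(b)-Kb,\qquad 0<b<x\le D.\tag{3}$$

For $f(b)<\infty$, let

$$\Psi_b(s)=Kb+\big(f(b)-Kb\big)e^{s/(Kb)}.$$

Define the *running index*

$$\gamma(s)=\inf\{\Psi_b(s):0<b\le D,\ Kb\le f(b)<\infty\},$$

with $\inf\emptyset=\infty$. It is nondecreasing and upper semicontinuous, hence right continuous. Thus the deadline $d(x)=\inf\{s\ge0:\gamma(s)\ge x\}$ satisfies $\gamma(s)\ge x$ exactly when $s\ge d(x)$. The function $d$ is nondecreasing, and $d(0)=0$.

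*Lemma 4:* Suppose that $f$ passes the test.

1) $d(x)\le t_x$, and hence $x+d(x)\le f(x)$, for $0<x\le D$.
2) If $b<D$, $f(b)<\infty$, and $s\le d(D)$ is finite, then $\Psi_b(s)\ge b$ and $\Psi_b(s)\ge\min\{D,\gamma(s)\}$.
3) If $f$ is regular, $f(b)<\infty$, and $0\le x\le b$, then $x+d(x)\le xf(b)/b$.

*Proof:* When $s$ and $f(\beta)$ are finite, $H(x,s,K\beta)\le f(\beta)$ is equivalent to $x\le\Psi_\beta(s)$. Any $\beta\ge x$ that enters the definition of $\gamma$ has $\Psi_\beta\ge K\beta\ge x$. Consequently,

$$H(x,s,K\beta)\le f(\beta)\ \text{ for all }\beta<x\quad\Longrightarrow\quad d(x)\le s.\tag{4}$$

This is trivial for $s=\infty$. Part 1) follows.

Part 2) is immediate if $f(b)\ge Kb$. Otherwise $\Psi_b$ is decreasing, and $t_D$ is finite because $H(D,\infty,Kb)=Kb>f(b)$. Then $\Psi_b(s)\ge\Psi_b(t_D)\ge D$.

For 3), we may assume $x>0$. If $\varphi(x)\le\varphi(b)$, use 1). Otherwise $x<b$ and $\varphi(x)>\varphi(b)$. Take $\beta<x$ and put $\beta'=\beta b/x$, so that $\beta<\beta'<b$. Quasiconvexity at $x$ gives $\varphi(\beta)>\varphi(b)$. Quasiconvexity at $\beta'$ then gives $\varphi(\beta')\le\varphi(\beta)$. Since $H$ is homogeneous of degree one,

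$$H(x,t_bx/b,K\beta)=\frac xbH(b,t_b,K\beta')\le\beta\varphi(\beta')\le f(\beta).$$

By (4), $x+d(x)\le x(b+t_b)/b\le xf(b)/b$. □

### B. The Optimal Policy

Let $\pi_f$ be the clocked policy with shares $1/K$ that stops as soon as $X(s)\le\gamma(s)$. In terms of rewards, the constant threshold $z^*$ of [1] is replaced by the nonincreasing threshold $M-\gamma(s)$.

*Theorem 1:* Under Assumptions 1)–3), let $f:(0,D]\to(0,\infty]$.

1) If $f$ is achievable, it passes the test (2).
2) If $f$ passes the test, then in every admissible model
$$J^{\pi_f}-J^*\le2\big(f(J^*)-J^*\big).$$
3) If $f$ is regular and passes the test, then $J^{\pi_f}\le f(J^*)$ in every admissible model.

In particular, a regular guarantee is achievable if and only if it passes the test, and $\pi_f$ then achieves it.

*Proof:* For 1), apply Lemma 3 with $v=f(x)$, $w_i=1/K$, and $G=Kb$.

For 2) and 3), put $b=J^*$ and assume $f(b)<\infty$. We always have $\tau\le d(D)$. If $b=D$, the cost is at most $D+d(D)\le f(D)$.

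If $b<D$, then $g_i=b$ for some $i\in S$. Apply Lemma 2 with $m=1/K$ and $F=f(b)$, so that $\Psi=\Psi_b$. Conditions (i) and (ii) follow from part 2) of Lemma 4. On $\{\sigma\le\tau\}$ we have

$$\tau+X(\tau)\le\xi+\max\{\sigma,d(\xi)\},\qquad \xi\le\Psi_b(\sigma)\xi/b.\tag{5}$$

Hence (iii) holds with $\delta=d(b)\le f(b)-b$. This proves 2).

Now let $f$ be regular. On $\{\sigma\le\tau\}$, the function $s+\Psi_b(s)$ has derivative $\Psi_b(s)/(Kb)\ge0$ on $[0,\sigma]$. Part 3) of Lemma 4 therefore gives

$$\xi+d(\xi)\le f(b)\frac\xi b\le\big(\sigma+\Psi_b(\sigma)\big)\frac\xi b\le\sigma+\Psi_b(\sigma)\frac\xi b.$$

Together with (5), this is (iii) with $\delta=0$. □

*Example 1:* The following regular guarantees have $K=1$, so (3) applies.

1) *Known index.* Let $S=\{i^*\}$, $f(u)=u$, and $f=\infty$ elsewhere. The test holds and $\gamma\equiv u$. We recover the policy and the optimal cost of [1].

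2) *Approximately known index.* If $J^*$ is known to lie in $[\ell,u]\subseteq(0,D]$, the best achievable cost ratio is $1+a$, where $a\ge0$ is the unique solution of
$$a=\max_{1\le r\le u/\ell}(r-1)e^{-ar}.$$
To see this, take $f(b)=(1+a)b$ on $[\ell,u]$, $f=\infty$ elsewhere, and $r=x/b$ in (3).

3) *Ratio of net rewards.* Let $0<y<M$. The largest achievable fraction of the optimal net reward $M-J^*$ is $1-\varepsilon$, where $\varepsilon$ is the unique solution of
$$\varepsilon=\sup_{y<z<M}\Big(1-\frac yz\Big)\exp\Big(-\frac{\varepsilon y}{M-z}\Big).$$
Here $f(b)=b+\varepsilon(M-b)$ and $z=M-b$. The left side of (3) is largest at $x=D$.

*Example 2:* Regularity cannot be dropped from part 3) of Theorem 1. Take one option, $D=100(1+e)$, and

$$f(1)=1+De^{-100},\qquad f(100)=200,\qquad f(D)=D+100,$$

with $f=\infty$ elsewhere. The test holds with $t_x=0$ for $x\le1$ and $t_x=100$ for $x>1$.

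Suppose that a policy meets $f$ at a small deterministic cost $c$. Let model $Q$ give gap $2$ with probability $c/98$ and gap $D-c$ otherwise, so that $J^*=100$. Let $Q'$ give gap $0$ with probability $c$ and a draw from $Q$ otherwise, so that $J^*=1$. Applying (1) in $Q'$ gives

$$(1-c)^{50/c}\,\mathrm P_Q(cN\le50)\le De^{-100}.$$

In $P_0$ with $x=D$, the guarantee gives $c\,\mathrm EN\le100+c$. By coupling and Jensen's inequality, the first term of (1) in $Q$ is at least

$$(100e-c)(1-c/98)^{(100+c)/c}\ \longrightarrow\ 100e^{-1/49}>97.$$

The second term is the expected cost paid after the first gap $2$. That cost is at least $25$ if the gap appears within $25/c$ samples and $cN>50$. The lower limit of this term is thus at least $25(1-e^{-25/98}-De^{-50})>5$. So $J^\pi>202>f(100)$ in $Q$ for small $c$, a contradiction.

### C. Protecting a Nominal Model

Theorem 1 treats the candidates alike. We now suppose that a nominal model singles out one of them, as in [1].

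Call $(\eta,\rho)$ *attainable* if every admissible nominal model has a policy with $J^\pi\le\eta J^*$ in that model and $J^\pi\le\rho J^*$ in every admissible model with the same mean costs. For $r>1$, define the decreasing function

$$\kappa(r)=1+\frac{e^{-r}}{r-1}.$$

*Theorem 2:* Under Assumptions 1)–3), a pair $1<\eta\le\rho<\infty$ is attainable if and only if

$$\frac1\eta+\frac{K-1}\rho\le\frac1{\kappa(\rho)}\qquad\text{and}\qquad\frac K\rho\le\frac1{\kappa(\eta)}.\tag{6}$$

Apart from the mean costs, the attaining policy uses only the best option and the optimal cost of the nominal model.

*Proof:* *Necessity.* By scaling, take $D=x=1$. If $G=(r-1)/r$ and $t\le r-1$, then

$$H(1,t,G)\ge H(1,r-1,G)=G\kappa(r).\tag{7}$$

Let $Z=1/\eta+(K-1)/\rho$. Fix an option $1\in S$, and set $w_1=1/(\eta Z)$ and $w_j=1/(\rho Z)$ for $j\ne1$. Take $G=(\rho-1)/\rho$ and the nominal model $P_1(w_1G)$. The cost is at most $\rho$ in $P_0$ and at most $G/Z$ in each $P_i(w_iG)$. Lemma 3 and (7) give $G/Z\ge G\kappa(\rho)$, the first inequality.

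Next take $P_0$ as the nominal model, with $w_i=1/K$ and $G=(\eta-1)/\eta$. The cost is at most $\eta$ in $P_0$ and at most $\rho G/K$ in each $P_i(G/K)$. Hence $\rho G/K\ge G\kappa(\eta)$, the second inequality.

*Sufficiency.* Let $1\in S$ be a nominal best option and $u$ the nominal optimal cost. Let $\nu$ be the first clock time with $X\le u$. For $s\le\nu$, use the shares

$$w_j=\frac{\kappa(\rho)}\rho\quad(j\ne1),\qquad w_1=1-(K-1)\frac{\kappa(\rho)}\rho\ge\frac{\kappa(\rho)}\eta.$$

For $s>\nu$, use the shares $1/K\ge\kappa(\eta)/\rho$. Both inequalities come from (6). Stop at the first $s$ such that

$$(\rho-1)X(s)\le s\qquad\text{or}\qquad(\eta-1)X(s)\le s-\nu.\tag{8}$$

For a given $F>0$, let $\psi_r$ solve $\psi_r'=\kappa(r)\psi_r/F-1$ with $\psi_r(0)=F$. With $G=F/\kappa(r)$, monotonicity and the inequality $e^z\ge1+z$ give

$$\psi_r(s)=G+\frac{Ge^{s/G-r}}{r-1}\ge\max\Big\{F,\frac s{r-1}\Big\}.\tag{9}$$

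Consider first the nominal model. If $u=D$, then $\nu=0$ and (8) bounds the cost by $\eta D$. Otherwise apply Lemma 2 with $i=1$, $b=u$, and $F=\eta u$. Here $\sigma=\nu$. Take $m=\kappa(\rho)/\eta$ up to $\nu$ and $m=0$ afterward, so that $\Psi=\psi_\rho$ on $[0,\sigma]$. Conditions (i) and (ii) follow from (8) and (9). If $\sigma\le\tau$, then

$$\tau-\sigma+X(\tau)\le\eta\xi\le\Psi(\sigma)\xi/u.$$

Thus $J^\pi\le\eta u$.

Now take any admissible model with the same mean costs, and put $b=J^*$. If $b=D$, (8) bounds the cost by $\rho D$. Otherwise apply Lemma 2 with $F=\rho b$, taking $m=\kappa(\rho)/\rho$ up to $\nu$ and $m=\kappa(\eta)/\rho$ afterward. Every share is at least $m$.

Since $\kappa(\eta)\ge\kappa(\rho)$ and $\Psi(\nu)\ge F$, comparison of the linear differential equations yields

$$\Psi(s)\ge\psi_\rho(s)\quad(s\ge0),\qquad\Psi(s)\ge\psi_\eta(s-\nu)\quad(s\ge\nu).$$

By (9), conditions (i) and (ii) hold whichever rule in (8) stops the sampling. If $\sigma\le\tau$, the first rule gives

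$$\tau-\sigma+X(\tau)\le\rho\xi\le\Psi(\sigma)\xi/b.$$

Thus $J^\pi\le\rho b$. □

For instance, a nominal loss of ten percent ($\eta=1.1$) permits $\rho\approx4.33$ for one option and $\rho\approx11.0$ for two. As $\eta\downarrow1$, the least $\rho$ is asymptotic to $1/(e(\eta-1))$ for $K=1$ and to $(K-1)/(\eta-1)$ for $K\ge2$. For $K=1$, the frontier meets the diagonal at $\eta-1=\rho-1\approx0.478$, a constant that appears in [5].

*Remark 1—Dependent Samples:* The upper bounds do not need independence or stationarity. Suppose that the conditional mean costs are the $c_j$, and that for some $b<D$ one option $i\in S$ always satisfies $\mathrm E[(b-\xi_i)^+\mid\text{past}]\ge c_i$. The proof of Lemma 2 is unchanged. Hence $J^{\pi_f}\le f(b)$ for every regular $f$ that passes the test.

*Remark 2—Unknown Mean Costs:* Suppose that the costs have unknown positive means and lie in a known interval $[0,L]$. Sample each option in blocks, ending the block after a sample of cost $C$ with probability $C/L$. By Wald's identity, a block has mean cost $L$. It can therefore be treated as one sample whose gap is the least gap in the block.

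Following the index policy and then finishing the current block costs at most $J^*+L$. So, for a nondecreasing regular $f$ that passes the test, running $\pi_f$ on blocks from $S$ costs at most $f(\min\{D,J^*+L\})$.
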